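# Break Point Detection for Functional Covariance without Phase Locking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A break in the covariance function of recorded epochs may change the phases of the oscillations and leave their spectrum intact. Covariance statistics detect such a break when the epochs are phase-locked, but can miss it completely when each epoch has its own unknown latency. We ask which breaks remain detectable in that situation, and give a complete answer for Gaussian curves under circular latencies. Every break is detectable, apart from a common time shift and two explicit exceptional families. No condition is placed on rank, bandwidth or Fourier support, and a single CUSUM statistic finds all detectable breaks. For band-limited curves, moments up to order six separate almost every covariance from all covariances other than its shifts, and order four does not. With $K$ frequencies, the order needed in the worst case lies between $8K-2$ and $64K^2$. These orders determine the sample size required at high noise.

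## 1 Introduction

Change point methods for functional data usually assume that a given time within an epoch means the same thing in every epoch. Jiao, Frostig and Ombao (2020) cut brain recordings into one-second epochs, expand them in a Fourier basis, and apply a cumulative sum (CUSUM) statistic to the products $Y_i(t)Y_i(s)$. In their third simulation setting the phase distribution changes while the spectrum does not, and they count the detection of such breaks among the main advantages of the method. However, a cut made by the clock need not be locked to any rhythm of the brain. If the latencies are uniformly distributed, the observed covariance is stationary (Hurd, 1974) and retains only the spectrum. This raises the question studied here: *which covariance breaks can still be detected, by any method, once phase locking is lost?*

Procedures for aligned curves include those of Jarušková (2013) for covariance operators and Aue et al. (2018) for mean functions. Unknown shifts are the subject of multi-reference alignment, where one fixed signal is observed in noise. There, third moments determine a generic signal (Perry et al., 2019), while the worst case requires an order proportional to the bandwidth (Bandeira et al., 2020).

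The closest work concerns randomly shifted Gaussian signals. Aizenbud et al. (2019) treat covariances of rank one. Landa and Shkolnisky (2019) consider complex signals of length $L$ under discrete cyclic shifts, with all Fourier entries of the covariance nonzero. Under a technical condition, they recover covariances of rank below $\sqrt L$ from second and fourth moments. They also prove that these moments do not suffice at full rank. With discrete shifts the whole distribution does identify the covariance up to a shift, because finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968). Continuous latencies produce a continuous mixture, and for it that conclusion turns out to have exceptions.

The contributions are as follows.

- We list all pairs of covariance functions that become indistinguishable under unknown latencies, and show that one CUSUM statistic detects every other break in weakly dependent data.
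- We show that six is exactly the moment order needed for almost every band-limited covariance. This covers the full-rank case, where fourth moments fail.
- We bound the worst-case order and convert orders into sample sizes.

Section 2 sets out the model, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the supplementary material at the end.

## 2 Preliminaries

Let $H$ be the real space $L^2(\mathbb R/\mathbb Z)$. We model a latency by the circular shift $(R_\tau y)(t)=y(t+\tau)$, which treats an epoch as periodic, as a Fourier expansion does. Let $Y$ be a centered Gaussian element of $H$ with covariance $C$. Put

$$Z_j=\int_0^1Y(t)e^{-2\pi \mathrm ijt}\,dt,\qquad c_{jk}=E(Z_jZ_k),\qquad j,k\in\mathbb Z .$$

Then $c_{jk}=c_{kj}=\overline{c_{-j,-k}}$, and positions related by these symmetries are counted as one entry. The entries $c_{j,-j}$ form the *spectrum* of $C$. The remaining entries form its *phase part*. A shift by $\tau$ multiplies $c_{jk}$ by $u^{j+k}$, where $u=e^{2\pi\mathrm i\tau}$.

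The *unlocked law* of $C$ is the law of $R_\tau Y$, with $\tau$ uniform and independent of $Y$. We write $C\sim C'$ when two unlocked laws coincide. Primes mark quantities belonging to $C'$.

Let $H_K$ be the space of real trigonometric polynomials of degree at most $K$, and let $\mathcal C_K$ be the cone of covariances on $H_K$. We identify $x\in H_K$ with its coordinates $z_j=\int x(t)e^{2\pi\mathrm ijt}dt$, so that $z_{-j}=\bar z_j$. Define

$$q(z)=\sum_{j,k}c_{jk}z_jz_k,\qquad (u\cdot z)_j=u^jz_j,\qquad \mu_m(z)=\int q(u\cdot z)^m\,du ,$$

where $du$ is the uniform probability on the unit circle. Given $\tau$, the variable $\langle R_\tau Y,x\rangle$ is normal with variance $q(u\cdot z)$. Its $2m$-th moment is therefore $(2m-1)!!\,\mu_m(z)$, and its odd moments vanish. Trigonometric polynomials are dense in $H$, so characteristic functions give

$$C\sim C'\iff q(u\cdot z)\text{ and }q'(u\cdot z)\text{ have the same law under }du\text{ for every }K\text{ and }z. \tag{2.1}$$

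The *order* $m(C,C')$ is the least $m$ for which $\mu_m\not\equiv\mu'_m$. It is finite exactly when $C\not\sim C'$. The first moment that distinguishes the two unlocked laws is then the $2m$-th.

## 3 Main results

### 3.1 Breaks that cannot be seen

**Theorem 1.** *Let $C$ and $C'$ be covariances on $H$. Then $C\sim C'$ if and only if they have the same spectrum and one of the following holds.*

*(a) For some $|u|=1$, we have $c'_{jk}=u^{j+k}c_{jk}$ for all $j,k$.*

*(b) For some $a>b>0$, one phase part is confined to the entry $(a,b)$, the other is confined to the entry $(a,-b)$, and these two entries have the same modulus.*

*(c) For some $a>0$, both phase parts are confined to the entries $(a,a)$ and $(a,0)$, and $c'_{aa}=u^{2a}\bar c_{aa}$, $c'_{a0}=u^a\bar c_{a0}$ for some $|u|=1$.*

**Remark 1.** Case (a) is a common time shift. In case (b), a coupling through the sum of two phases is exchanged for a coupling through their difference. Case (c) reverses time for a single oscillation, and differs from (a) exactly when $c_{aa}\bar c_{a0}^{\,2}$ is not real. In particular, a covariance whose phase part has at least three nonzero entries is determined up to a shift by its unlocked law.

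**Remark 2.** Some restriction such as Gaussianity is necessary. The curves $Y$ and $R_\tau Y$ always have the same unlocked law, although the second has no phase part.

### 3.2 Detection and testing procedure

Fix $\theta^*\in(0,1)$ and put $k^*=[N\theta^*]$. We observe $\widetilde Y_i=R_{\tau_i}Y_i$ for $i=1,\dots,N$. The latencies $\tau_i$ are unknown and may depend on the curves.

**Assumption 1.** For i.i.d. innovations $\epsilon_i$, we have $Y_i=f_g(\epsilon_i,\epsilon_{i-1},\dots)$, with $g=1$ for $i\le k^*$ and $g=2$ otherwise. Each $Y_i$ is centered Gaussian with covariance $C^{(g)}$. If $Y_{i,l}$ is obtained by replacing all $\epsilon_j$ with $j\le i-l$ by independent copies, then $\sum_{l\ge0}\max_{g}(E\|Y_i-Y_{i,l}\|^2)^{1/2}<\infty$.

We combine two familiar devices, characteristic function statistics (Hušková and Meintanis, 2006) and averaging over a group (Haasdonk and Burkhardt, 2007). Let $\nu$ be a centered Gaussian measure with full support in $H$. Define $\Psi(y)\in L^2(\nu)$ and the CUSUM statistic by

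$$\Psi(y)(x)=\int_0^1\cos\langle R_\tau y,x\rangle\,d\tau,\qquad T_N(n)=\frac1N\Big\|\sum_{i\le n}\Psi(\widetilde Y_i)-\frac nN\sum_{i\le N}\Psi(\widetilde Y_i)\Big\|^2 .$$

Let $N\hat\theta_N$ be the smallest maximizer of $T_N$.

**Theorem 2.** *Under Assumption 1, the following hold.*

*(i) If $C^{(1)}\sim C^{(2)}$, then $\max_nT_N(n)=O_p(1)$.*

*(ii) Otherwise, $N^{-1}\max_nT_N(n)$ converges in probability to a positive constant, and $\hat\theta_N-\theta^*=O_p(N^{-1/2})$.*

*(iii) Suppose that $C^{(1)}\sim C^{(2)}$, the curves are independent, and the latencies are i.i.d. uniform and independent of the curves. Then the observed sample has the same law as a sample without a break.*

Thus the test that rejects when $\max_nT_N(n)>\log N$ is consistent against every break outside the list in Theorem 1, whatever the latencies. No test can have this property for a break on the list.

### 3.3 Selection of the moment order

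The statistic $T_N$ uses the entire unlocked law. The next theorem shows how many of its moments are needed.

**Theorem 3.** *Let $K\ge2$.*

*(i) For Lebesgue-almost every $C\in\mathcal C_K$, every $C'\in\mathcal C_K$ that is not a shift of $C$ satisfies $m(C,C')\le3$, and some $C'$ gives equality.*

*(ii) The largest finite value of $m(C,C')$ over $C,C'\in\mathcal C_K$ is at least $4K-1$ and at most $32K^2$.*

**Remark 3.** In (i), the competitor $C'$ need not be generic. The assertion that equality occurs is the analogue of Proposition 6 of Landa and Shkolnisky (2019) and uses their perturbation. The sufficiency of sixth moments is the new part.

### 3.4 Sample size at high noise

The first differing moment is known to govern the sample complexity of weak-signal problems (Abbe et al., 2018; Bandeira et al., 2020; Balanov et al., 2026). We record the consequence for break detection.

**Corollary 1.** *Fix $C^{(1)},C^{(2)}\in\mathcal C_K$ with finite order $m$. Suppose we observe $R_{\tau_i}Y_i+\sigma e_i$, where the $\tau_i$ are uniform, the $e_i$ are standard Gaussian in $H_K$, and all variables are independent. Test the hypothesis that the covariance is $C^{(1)}$ throughout against a break to $C^{(2)}$ at $k^*$, and let $N,\sigma\to\infty$.*

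*If $N\sigma^{-4m}\to\infty$, some test has both error probabilities tending to zero. If $N\sigma^{-4m}\to0$, the sum of the two error probabilities tends to one for every test.*

## 4 Examples

**A break in phase only.** Consider Setting 3 of Jiao et al. (2020), with independent curves and without its error term. At each frequency $k=1,\dots,4$, the cosine and sine scores have standard deviations $1$ and $1/2$, and these are exchanged at the break. The spectrum is unchanged. The phase part consists of the entries $c_{kk}$, which move from $3/8$ to $-3/8$.

Since the phase part only changes sign, $\mu_1$ and $\mu_2$ are unchanged. The shift-invariant moment

$$E(Z_1^4\bar Z_2^{\,2})=3c_{11}^2\bar c_{22}$$

moves from $81/512$ to $-81/512$. Hence $m=3$. The break survives the loss of phase locking, but it is invisible to all moments of order below six. In white noise it requires $N\gg\sigma^{12}$ epochs, whereas a change of spectrum requires only $N\gg\sigma^4$.

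**An invisible break that is not a shift.** Let $\xi_1,\xi_2$ be independent standard normal variables, let $a>b>0$, and put

$$Y_\pm(t)=\xi_1(\cos2\pi at+\cos2\pi bt)+\xi_2(\sin2\pi at\pm\sin2\pi bt).$$

No shift carries one covariance to the other. After a uniform latency, however, both curves consist of two sinusoids with a common Rayleigh amplitude and independent uniform phases. This is case (b) of Theorem 1.

## 5 Conclusion and Future Work

For Gaussian epochs, the loss of phase locking hides very few covariance breaks, and Theorem 1 lists them all. Its real cost is that phase information moves from the second moment to higher ones, with order six needed generically.

We have not closed the gap between the linear and quadratic bounds in Theorem 3(ii). Multichannel recordings with a shared latency, and shifts that are not circular, also remain to be studied.

## Supplementary Material

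### S.1 Moment identities

For a list $I$ of $2m$ frequencies, let $h(I)$ be the sum over all pairings of $I$ of the products of the corresponding $c_{jk}$. Summing over ordered lists gives $(2m-1)!!\,q(z)^m=\sum_Ih(I)\prod_{j\in I}z_j$. Averaging over $u$ retains exactly the lists with sum zero. Hence $\mu_m\equiv\mu_m'$ if and only if $h(I)=h'(I)$ for all zero-sum lists of length $2m$.

Write $q=\mu_1+p$, where $p$ is the quadratic form of the phase part. Let $h^\circ$ be defined like $h$, with all $c_{j,-j}$ replaced by zero. The form $\mu_1$ is shift-invariant. By the binomial theorem, $m(C,C')>m$ if and only if the spectra agree and $\int p(u\cdot z)^l du\equiv\int p'(u\cdot z)^l du$ for $l\le m$. The latter means that $h^\circ=h'^\circ$ on zero-sum lists of length at most $2m$.

The lists $(j,-j,k,-k)$ show that $m(C,C')>2$ implies

$$|c_{jj}|=|c'_{jj}|,\qquad |c_{jk}|^2+|c_{j,-k}|^2=|c'_{jk}|^2+|c'_{j,-k}|^2\quad(|j|\ne|k|). \tag{S.1}$$

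Taking $k=0$ gives $|c_{j0}|=|c'_{j0}|$.

### S.2 Proof of Theorem 1

**Sufficiency.** We apply (2.1). Case (a) is immediate.

In case (b), both $p(u\cdot z)$ and $p'(u\cdot z)$ are nonconstant sinusoids in $\tau$, or both vanish. They have the same amplitude, so they have the same law.

In case (c) we may take the shift in the statement to be trivial. Rotating $z$ does not affect either law, so we may assume that $z_a$ is real. Then

$$p(u\cdot z)=2z_a^2\operatorname{Re}(c_{aa}u^{2a})+4z_0z_a\operatorname{Re}(c_{a0}u^a)=p'(\bar u\cdot z),$$

and $u$ and $\bar u$ have the same law.

**Necessity.** First let $C,C'\in\mathcal C_K$. Assume that $C\sim C'$ and that (a) fails. The spectra agree and (S.1) holds. Moreover, $p(u\cdot z)$ and $p'(u\cdot z)$ have the same law for every $z$.

We will use the following fact about real linear forms $\ell,\ell'$.

> (CW) If $\ell(u\cdot z)$ and $\ell'(u\cdot z)$ have the same law for every $z$, then $\ell'$ is a shift of $\ell$. If this holds for their absolute values, then $\ell'$ is a shift of $\ell$ or of $-\ell$.

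Indeed, by the Cramér–Wold theorem the uniform measures on the two orbits coincide, and so do their supports. For the second statement, first multiply by an independent random sign.

*Step 1: a rank bound.* For $|w|=1$, consider the real quadratic form $Q_w(z)=q(z)-q'(w\cdot z)$. Its matrix is

$$Q_{jk}=c_{jk}-w^{j+k}c'_{jk}.$$

We claim that all $3\times3$ minors of this matrix vanish identically in $w$.

By (2.1), the two laws have the same largest support point, so

$$M(z):=\max_uq(u\cdot z)=\max_vq'(v\cdot z).$$

The function $M$ is convex and hence differentiable almost everywhere. Let $z$ be a point of differentiability, and let $u,v$ be maximizers at $z$. The functions $y\mapsto q(u\cdot y)$ and $y\mapsto q'(v\cdot y)$ lie below $M$ and touch it at $z$. Their gradients at $z$ therefore agree, which says that $u\cdot z\in\ker Q_{v/u}$. So almost every $z\in H_K$ lies in the projection of the semialgebraic set

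$$\mathcal S=\{(u,w,z): |u|=|w|=1,\ u\cdot z\in\ker Q_w\}.$$

Since (a) fails, $Q_w\ne0$ for every $w$. Since the spectra agree, $Q_w$ has trace zero. Its rank is therefore always at least two.

Suppose that some $3\times3$ minor is a nonzero Laurent polynomial. Then the rank is at least three for all but finitely many $w$. With $D=2K+1$, this gives

$$\dim\mathcal S\le\max\{2+(D-3),\ 1+(D-2)\}=D-1 .$$

The projection of $\mathcal S$ is then a null set, a contradiction. This proves the claim.

For Steps 2 and 3, replace all $c_{j,-j}$ and $c'_{j,-j}$ by zero. This does not change $Q$.

*Step 2: all $c_{jj}$ vanish.* By (S.1), $Q$ has zero diagonal. A quadratic form of rank at most two is a product of two linear forms over an algebraically closed field. Over the algebraic closure of $\mathbb C(w)$ we can thus write

$$Q_{jk}=\alpha_j\beta_k+\alpha_k\beta_j .$$

The supports $A$ of $\alpha$ and $B$ of $\beta$ are nonempty and disjoint. The nonzero entries of $Q$ are exactly those joining $A$ to $B$. This pattern is invariant under negation of the indices, and $Q_{j,-j}=0$. Hence $A=-A$ and $B=-B$.

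If $A$ or $B$ equals $\{0\}$, then $p=z_0\ell$ and $p'=z_0\ell'$, where $\ell$ and $\ell'$ are real linear forms not involving $z_0$. Now (CW) gives (a), which was excluded.

Otherwise, take positive $a\in A$ and $b\in B$. The identity $Q_{ab}Q_{-a,-b}=Q_{a,-b}Q_{-a,b}$ reads, on $|w|=1$,

$$|c_{ab}-c'_{ab}w^{a+b}|^2=|c_{a,-b}-c'_{a,-b}w^{a-b}|^2 .$$

Since $0<|a-b|<a+b$, comparison of coefficients gives

$$c_{ab}c'_{ab}=c_{a,-b}c'_{a,-b}=0,\qquad |c_{ab}|^2+|c'_{ab}|^2=|c_{a,-b}|^2+|c'_{a,-b}|^2 .$$

Together with (S.1), this yields $|c_{ab}|=|c'_{a,-b}|$ and $|c'_{ab}|=|c_{a,-b}|$. Exactly one of these two numbers is nonzero. Consequently

$$\beta_b/\beta_{-b}=Q_{ab}/Q_{a,-b}=\text{const}\cdot w^{\,b\pm a}. \tag{S.2}$$

The left side does not depend on $a$, so $A$ has only one positive element. If $0\in A$, then $|c_{0b}|=|c'_{0b}|\neq0$, and

$$\frac{\beta_b}{\beta_{-b}}=\frac{c_{0b}-c'_{0b}w^b}{\bar c_{0b}-\bar c'_{0b}w^{-b}}=\text{const}\cdot w^b ,$$

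contrary to (S.2). Hence $A=\{\pm a\}$, and by symmetry $B=\{\pm b\}$. This is case (b), after interchanging $a$ and $b$ if necessary.

*Step 3: $c_{aa}\ne0$ for some $a>0$.* We may shift $C$ and $C'$ separately, and divide $p$ and $p'$ by a common positive number. By (S.1) we can thus arrange that $c_{aa}=c'_{aa}=1$.

Let $J$ be the set of indices other than $\pm a$. For $j\in J$ put $\gamma_j=c_{ja}$ and $\delta_j=c_{j,-a}=\bar\gamma_{-j}$. For $j,k\in J$, the vanishing of the minor with rows $a,-a,j$ and columns $a,-a,k$ gives

$$(1-w^{2a})(c_{jk}-c'_{jk}w^{j+k})=(\gamma_j-\gamma'_jw^{j+a})(\gamma_k-\gamma'_kw^{k+a})-(\delta_jw^a-\delta'_jw^j)(\delta_kw^a-\delta'_kw^k).$$

Because $j,k\ne\pm a$, the exponents $j+a$ and $k+a$ differ from each of $0$, $2a$, $j+k$ and $j+k+2a$. The identity therefore splits into

$$\gamma'_j\gamma_k=\delta'_j\delta_k \tag{S.3}$$

and

$$(c_{jk}-\gamma_j\gamma_k)-(c_{jk}-\delta_j\delta_k)w^{2a}-(c'_{jk}-\delta'_j\delta'_k)w^{j+k}+(c'_{jk}-\gamma'_j\gamma'_k)w^{j+k+2a}=0. \tag{S.4}$$

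By (S.1) and the relation $\delta_j=\bar\gamma_{-j}$, the four vectors $\gamma,\delta,\gamma',\delta'$ have the same norm. So (S.3) gives

$$\delta=\varepsilon\gamma,\qquad \gamma'=\varepsilon\delta',\qquad|\varepsilon|=1,$$

where we take $\varepsilon=1$ if the vectors vanish. Another application of (S.1) gives $|\gamma_j|=|\gamma'_j|$ for each $j\in J$.

Suppose that $\varepsilon=\pm1$. After division by $1-w^{2a}$, equation (S.4) becomes

$$c_{jk}-\gamma_j\gamma_k=(c'_{jk}-\gamma'_j\gamma'_k)w^{j+k}.$$

Thus $c_{jk}=\gamma_j\gamma_k$ and $c'_{jk}=\gamma'_j\gamma'_k$ when $j+k\ne0$, while $\gamma_j\gamma_{-j}=\gamma'_j\gamma'_{-j}$. These relations extend to all indices on setting $\gamma_a=\gamma'_a=1$ and $\gamma_{-a}=\gamma'_{-a}=\varepsilon$.

Since $\bar\gamma_{-j}=\varepsilon\gamma_j$, the form $\ell=\sqrt\varepsilon\sum_j\gamma_jz_j$ is real, and so is the corresponding form $\ell'$. We have

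$$p=\varepsilon\ell^2-s,\qquad p'=\varepsilon\ell'^2-s,\qquad s=\sum_j\gamma_j\gamma_{-j}z_jz_{-j},$$

and $s$ is shift-invariant. Hence $|\ell(u\cdot z)|$ and $|\ell'(u\cdot z)|$ have the same law. Again (CW) gives the excluded case (a).

It follows that $\varepsilon^2\ne1$, and in particular $\gamma\ne0$. For $j=k\in J\setminus\{0\}$, the four exponents in (S.4) are distinct. Therefore $\gamma_j^2=c_{jj}=\varepsilon^2\gamma_j^2$, so that $\gamma_j=\gamma'_j=0$.

For $(j,k)\ne(0,0)$, equation (S.4) now reduces to $c_{jk}=c'_{jk}w^{j+k}$, and both entries vanish. Only the entries $(a,a)$ and $(a,0)$ remain. Finally, $\bar\gamma_0/\gamma_0=\varepsilon=\gamma'_0/\bar\gamma'_0$ and $|\gamma_0|=|\gamma'_0|$ give $\gamma'_0=\pm\bar\gamma_0$. This is case (c), with $u^a=\pm1$.

*Step 4: general covariances.* Projection onto $H_K$ commutes with shifts, so the preceding steps apply to every truncation.

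If (a) holds for every $K$, the sets of admissible $u$ are nonempty, compact and nested. They have a common point, so (a) holds for $C$ and $C'$.

Otherwise, for all large $K$, either (b) or (c) holds and (a) fails. All the entries named in (b) or (c) are then nonzero. None of these patterns of nonzero entries is properly contained in another. The patterns therefore do not change as $K$ grows, and the same case holds for $C$ and $C'$. ∎

### S.3 Proof of Theorem 2

The map $\Psi$ is shift-invariant, so $\Psi(\widetilde Y_i)=\Psi(Y_i)=:\Psi_i$. It is Lipschitz with constant $\kappa=(\int\|x\|^2d\nu)^{1/2}$. The mean of $\Psi_i$ is the characteristic functional of the unlocked law, which is continuous. Since $\nu$ has full support, $\Delta=E\Psi_1-E\Psi_N$ vanishes exactly when $C^{(1)}\sim C^{(2)}$.

We use the usual martingale decomposition (see Wu, 2005). Let $\mathcal F_i=\sigma(\epsilon_j:j\le i)$, and let $d_l$ be the $l$-th summand in Assumption 1. Since $Y_{i,l}$ is independent of $\mathcal F_{i-l}$, the $L^2$ norm of $E(\Psi_i\mid\mathcal F_{i-l})-E\Psi_i$ is at most $\kappa d_l$. Hence

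$$\Psi_i-E\Psi_i=\sum_{l\ge0}\{E(\Psi_i\mid\mathcal F_{i-l})-E(\Psi_i\mid\mathcal F_{i-l-1})\}.$$

For fixed $l$, the terms in braces are martingale differences in $i$, with $L^2$ norm at most $\kappa d_l$. Doob's inequality bounds the $L^2$ norm of $\max_n\|\sum_{i\le n}(\Psi_i-E\Psi_i)\|$ by $2\kappa\sqrt N\sum_ld_l$. Uniformly in $n$, we obtain

$$\sqrt{NT_N(n)}=\|\Delta\|\,\frac{\min\{n(N-k^*),\,k^*(N-n)\}}{N}+O_p(\sqrt N).$$

This proves (i). If $\Delta\ne0$, the deterministic term peaks at $k^*$ and has slopes bounded away from zero on both sides, which proves (ii). In (iii), the observations are independent and share one unlocked law. ∎

### S.4 Proof of Theorem 3(i)

Assume $m(C,C')>3$. We match the frequencies $0,\pm1$ first and then add one frequency at a time, as in frequency marching for a fixed signal (Bendory et al., 2018).

*The lowest frequencies.* Assume $c_{10}c_{11}\ne0$. For this calculation, shift both covariances so that $c_{10}=c'_{10}=\rho>0$, and write $\alpha=c_{11}$. Counting pairings gives

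$$\begin{aligned}
h^\circ(1,1,-1,-1,0,0)&=4\rho^2\operatorname{Re}\alpha, & h^\circ(2,-1,-1,0,0,0)&=6\rho^2c_{20},\\
h^\circ(2,-1,-1,0)&=2\rho c_{2,-1}+\bar\alpha c_{20}, & h^\circ(2,1,-1,-1,-1,0)&=3\rho\bar\alpha(c_{21}+c_{2,-1}).
\end{aligned}$$

The first identity and (S.1) show that $\alpha'\in\{\alpha,\bar\alpha\}$. If $\alpha'=\bar\alpha$, the other three give

$$c'_{2,-1}=c_{2,-1}+\frac{(\bar\alpha-\alpha)c_{20}}{2\rho},\qquad c'_{21}=\frac{\bar\alpha}{\alpha}(c_{21}+c_{2,-1})-c'_{2,-1}.$$

Substitute these into the relation $|c'_{21}|^2+|c'_{2,-1}|^2=|c_{21}|^2+|c_{2,-1}|^2$ from (S.1). The result is a rational equation in the real and imaginary parts of the entries of $C$ alone. It is not an identity: at $\rho=c_{2,-1}=1$, $\alpha=\mathrm i$, $c_{20}=c_{21}=0$ it reads $5=1$.

So for almost every $C$ we have $\alpha'=\alpha$. After a shift of $C'$, the two covariances then agree on the frequencies $0,\pm1$.

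*Induction.* Suppose that $c_{jk}=c'_{jk}$ for $|j|,|k|\le L$, where $1\le L<K$. Put $n=L+1$ and $r_j=c_{nj}-c'_{nj}$ for $|j|\le L$.

Let $s\in\{3,5\}$, and let $j_1,\dots,j_s\in[-L,L]$ have sum $-n$. The equality $h=h'$ on the list $(n,j_1,\dots,j_s)$ gives

$$\sum_{l=1}^sr_{j_l}\,h(j_1,\dots,\widehat{j_l},\dots,j_s)=0, \tag{S.5}$$

where the hat denotes omission. This is a linear system for $r$ whose coefficients are polynomials in the entries of $C$. To show that it has only the zero solution for almost every $C$, it suffices to show this at one point.

Take all $c_{jk}=1$. The equations become $r_{j_1}+\dots+r_{j_s}=0$. For $|j|<L$ we have $|n+2j|\le3L$. The pairs $(j-1,j+1)$ and $(j,j)$ can therefore be completed by the same three indices to admissible lists with $s=5$. Hence $r_{j-1}+r_{j+1}=2r_j$, so $r_j=\beta_0+\beta_1j$ for some constants $\beta_0,\beta_1$. Admissible lists exist for both values of $s$, because $n\le3L$. They give $3\beta_0=n\beta_1=5\beta_0$, and so $r=0$.

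Next choose $j_1,\dots,j_4\in[-L,L]$ with sum $-2n$, which is possible because $2n\le4L$. Once $r=0$, the list $(n,n,j_1,\dots,j_4)$ gives

$$(c_{nn}-c'_{nn})\,h(j_1,\dots,j_4)=0 .$$

The second factor is a nonzero polynomial, so $c_{nn}=c'_{nn}$ for almost every $C$. Conjugation and equality of the spectra supply the remaining entries.

Only finitely many null sets have been removed, and none depends on $C'$. Outside them, $m(C,C')>3$ forces $C'$ to be a shift of $C$.

*Sharpness.* Almost every $C$ is positive definite with $c_{10}c_{11}\ne0$. Multiply its entries with $j+k=\pm2$ by $e^{\pm\mathrm i\vartheta}$, for a small $\vartheta\ne0$. The result is a covariance. It is not a shift of $C$, since $c_{10}$ is unchanged and $c_{11}$ is changed.

Writing $q(u\cdot z)=\sum_lq_l(z)u^l$, we have $\mu_1=q_0$ and $\mu_2=\sum_l|q_l|^2$. Both are unchanged, so the order is exactly three. ∎

### S.5 Proof of Theorem 3(ii)

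*Lower bound.* The example is modeled on the sparse signals of Bandeira et al. (2020). Give both covariances the constant spectrum $1$. For a small $\eta>0$, let their only phase entries be $c_{K,K-1}=c'_{K,K-1}=\eta$ and $c_{KK}=-c'_{KK}=\eta$. Along an orbit, the two phase forms are

$$2\operatorname{Re}(\pm Au^{2K}+Bu^{2K-1}),\qquad A=\eta z_K^2,\quad B=2\eta z_Kz_{K-1}.$$

A product $A^j\bar A^{j'}B^k\bar B^{k'}$ survives averaging only if $2K(j-j')+(2K-1)(k-k')=0$. If $j=j'$, the sign of $A$ has no effect. Otherwise the product has at least $4K-1$ factors. For $m=4K-1$, the two averages differ by a nonzero multiple of $\operatorname{Re}(A^{2K-1}\bar B^{2K})$. The order is therefore $4K-1$.

*Upper bound.* Apply the following lemma to $q(u\cdot z)$ and $q'(u\cdot z)$ for each $z$, with $d=2K$. Its proof combines the Cauchy transform used by Duistermaat and van der Kallen (1998) with a Wronskian count in the manner of Brownawell and Masser (1986). In this lemma, primes denote derivatives.

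**Lemma 1.** *Let $f,g$ be Laurent polynomials with exponents in $[-d,d]$, $d\ge1$, that are real on the unit circle. If $\int f^mdu\ne\int g^mdu$ for some $m$, then the least such $m$ is at most $8d^2$.*

*Proof.* If either function is constant, the least such $m$ is at most two. Otherwise both have poles at $0$ and $\infty$. Let $u_j(t)$ and $v_j(t)$ be the roots of $f(u)=t$ and $g(v)=t$. For large positive $t$, the residue theorem gives

$$\sum_{l\ge0}t^{-l-1}\int f^ldu=\int\frac{du}{t-f(u)}=-\sum_{|u_j(t)|<1}\frac{u_j'(t)}{u_j(t)},$$

and similarly for $g$. Let $\mathcal V$ be the complex span of all the germs $u_j'/u_j$ and $v_j'/v_j$, and let $r=\dim\mathcal V$. If $m$ is the first index at which the moments differ, $\mathcal V$ contains an element asymptotic to a nonzero multiple of $t^{-m-1}$ at infinity.

Let $W\ne0$ be the Wronskian of a basis of $\mathcal V$. Monodromy acts on $\mathcal V$ through a finite group, so some power of $W$ is a rational function. The orders of $W$ on the Riemann sphere therefore sum to zero. At any point we can choose a basis whose Puiseux series have distinct leading exponents. At a finite point, the order of $W$ is the sum of these exponents minus $\binom r2$.

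At a finite point that is not a critical value of $f$ or $g$, the function $W$ is holomorphic. At a finite critical value, let $e$ be the total number of zeros of $f'$ and $g'$ lying above it, counted with multiplicity. The roots stay away from $0$ and $\infty$, so all exponents in $\mathcal V$ exceed $-1$. The sum of $u_j'/u_j$ over a ramification cycle is single-valued and hence holomorphic, and the same is true for the $v_j$.

The holomorphic elements of $\mathcal V$ thus have codimension at most $s=\min(e,r)$. So at least $r-s$ of the leading exponents are distinct nonnegative integers, and

$$\operatorname{ord}W\ge\binom{r-s}2-s-\binom r2=-sr+\binom s2\ge-er .$$

The numbers $e$ sum to at most $4d$. The orders at finite points therefore sum to at least $-4dr$.

At infinity, every element of $\mathcal V$ is $O(1/t)$, and one element vanishes to order $m+1$. Each differentiation raises the order by one, so $W$ vanishes there to order at least $m+r+\binom r2$. Hence

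$$m\le4dr-\frac{r(r+1)}2\le8d^2 .\qquad∎$$

### S.6 Proof of Corollary 1

Choose a unit vector $x\in H_K$ at which $\mu_m^{(1)}\ne\mu_m^{(2)}$. For an observation $y$, form $\int_0^1\mathrm{He}_{2m}(\langle R_\tau y,x\rangle/\sigma)\,d\tau$, where $\mathrm{He}_{2m}$ is the probabilists' Hermite polynomial. In regime $g$, this variable has mean $\sigma^{-2m}(2m-1)!!\,\mu_m^{(g)}(x)$ and bounded variance.

By Kolmogorov's inequality, its unnormalized CUSUM fluctuates by $O_p(\sqrt N)$. The break contributes a term of order $N\sigma^{-2m}$. If $N\sigma^{-4m}\to\infty$, a threshold at the geometric mean of these two scales makes both errors tend to zero.

For the converse, let $X_g$ have the unlocked law of $C^{(g)}$. The density of one observation with respect to the pure noise law $P_0$ is

$$L_g(y)=E\exp\{(\langle y,X_g\rangle-\|X_g\|^2/2)/\sigma^2\}.$$

Jensen's inequality gives $L_g\ge1/2$ for large $\sigma$. For independent copies, $\int L_gL_{g'}\,dP_0=E\exp(\langle X_g,X_{g'}\rangle/\sigma^2)$. The power series of this expression converges absolutely for large $\sigma$, because the norms have Gaussian tails. Therefore

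$$\int(L_1-L_2)^2dP_0=\sum_{l\ge2m}\frac{\|EX_1^{\otimes l}-EX_2^{\otimes l}\|^2}{l!\,\sigma^{2l}}=O(\sigma^{-4m}).$$

The chi-square divergence for one observation is thus $O(\sigma^{-4m})$, and the Kullback–Leibler divergence between the two hypotheses is $O(N\sigma^{-4m})$. Pinsker's inequality completes the proof. ∎
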